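# The Role of Smoothing in Functional Linear Partial Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial quantile regression (PQR) builds a response-dependent basis for the functional linear quantile model. Yu, Kong and Mizera smooth the check loss to make it differentiable, and then send the smoothing parameter to zero. We ask whether smoothing affects the quality of the basis. For sequential extraction from residual scores it does, and the limit of no smoothing is strictly suboptimal. For every bound on the covariance spectrum and every $K$, we determine the worst-case excess check loss of $K$ principal components exactly, that of $K$ unsmoothed PQR components up to a factor tending to one, and that of $K$ optimally smoothed components up to an absolute constant. For eigenvalues $j^{-a}$ the three orders are $K^{-a/2}$, $K^{-(a+1)/2}$ and $K^{-(a+2)/2}$. No scheme based on residual covariances improves on the last. We also show that smoothed PQR attains the minimax prediction rate under heteroscedastic errors, with polynomially fewer components than any unsupervised basis.

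**Keywords:** PQR basis; Finite smoothing; Number of components; Worst-case approximation; Convergence rate.

## 1 Introduction

Partial least squares (PLS) extracts, one after another, the projections of the covariates that covary most with the current residual. Its appeal for functional data is economy: a few PLS components often do the work of many functional principal components (fPC); see Delaigle and Hall (2012). For squared error this is well understood, because PLS searches a Krylov space and can be studied through polynomials. That route gives statistical rates (Blanchard and Krämer, 2016; Babii et al., 2024) and tight approximation rates under power-law spectra (Velikanov and Yarotsky, 2022).

Our setting is the functional linear quantile model
$$Q_\tau(Y\mid x,Z)=\alpha_\tau+x^T\beta_\tau+\int_0^1Z(t)\gamma_\tau(t)\,dt,\tag{1}$$
with $\tau\in(0,1)$ fixed. It is fitted by minimizing the check loss $\rho_\tau(u)=u(\tau-1\{u<0\})$ over slopes in the span of $K$ basis functions. These may be fPCs (Kato, 2012) or PQR directions, the quantile counterpart of PLS (Dodge and Whittaker, 2009; Yu et al., 2016; Méndez-Civieta et al., 2021).

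Yu, Kong and Mizera (2017) find empirically that PQR needs fewer basis functions than fPC, and they name two obstacles to a theory. Conditional quantiles are not additive, so the linear structure of PLS is lost, and the check loss is not differentiable. They replace the loss by a generalized Huber function with parameter $\nu\to0$, and develop asymptotics for fixed $K$.

Smoothing is used there as a technical aid. Each low-dimensional quantile regression can be solved exactly without it, so one might expect it to contribute only bias. However, smoothing also changes the residual scores from which the next direction is built. We therefore ask: *does smoothing reduce the number of basis functions that PQR needs, and how much smoothing is best?*

Let the covariance eigenvalues be at most $\lambda_1\ge\lambda_2\ge\cdots>0$, and put $\sigma=\sqrt{\tau(1-\tau)}$. For slopes of norm at most $R$, the worst-case excess check loss divided by $\sigma R$ is as follows.

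| Basis | Rate | Multiplier | Order if $\lambda_j=j^{-a}$ |
|---|---|---|---|
| fPC | $\sqrt{\lambda_{K+1}}$ | $1$ | $K^{-a/2}$ |
| Unsmoothed PQR | $\zeta_K=\big(\sum_{j\le K+1}\lambda_j^{-1}\big)^{-1/2}$ | between $\sqrt{\frac{K+1}{K+2}}$ and $1$ | $K^{-(a+1)/2}$ |
| Optimally smoothed PQR | $\omega_K=\min_{j\le K+1}\frac{\sqrt{\lambda_j}}{K+2-j}$ | between $1/\pi$ and $6$ | $K^{-(a+2)/2}$ |

For polynomial spectra, smoothing thus gains as much as supervision itself.

The closest results are in optimization. Our iteration is the greedy first-order method of Drori and Taylor (2020), who find its worst case given a Lipschitz or smoothness constant. The contrast between the rates $K^{-1/2}$ and $K^{-1}$ goes back to Nesterov (2005), and Xin and Deng (2026) obtain optimal bounds for $\ell_p$ regression by Huber smoothing. These results use only the top eigenvalue. They also do not show that the slower rate occurs in a quantile regression that is refitted exactly at every step.

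Liu et al. (2023) exploit spectral decay for quadratic objectives and for those with Lipschitz Hessian. Karmarkar et al. (2026) reach accuracy $K^{-3/2}$, up to logarithms, in matrix games. Both use specially designed algorithms. Our bounds concern the plain PLS-type iteration, cover every spectrum, and have no logarithms. For example, $\operatorname{tr}\Sigma\le1$ alone gives order $K^{-3/2}$, where $\Sigma$ is the covariance operator.

Section 2 describes the procedure. Section 3 gives the approximation results, and Section 4 treats random samples with growing $K$. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Smoothed Partial Quantile Regression

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. In Sections 2 and 3, expectations refer to any distribution with $E|Y|$, $E\|x\|$ and $E\|Z\|^2$ finite. It may be the empirical distribution of a data set.

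**Smoothed Loss** The generalized Huber function used by Yu et al. (2017) can be written as
$$H_\nu(u)=\max_{\tau-1\le s\le\tau}\big(su-\nu s^2/2\big),\tag{2}$$
so that $H_0=\rho_\tau$. For $\nu>0$ the maximizer is $H_\nu'(u)$, which is $u/\nu$ clipped to $[\tau-1,\tau]$. Define
$$L_\nu(b)=\min_{\alpha,\beta}EH_\nu\big(Y-\alpha-x^T\beta-\langle Z,b\rangle\big).$$

**Extraction of the Basis** Yu et al. (2016, criterion (9)) choose each direction to maximize its quantile covariance with the current residual. We follow this criterion with the quantile covariance of Li et al. (2015), for which the maximizer is explicit.

**Algorithm 1** (for a given $\nu\ge0$)

1. **Initialization:** $V_0=\{0\}$.
2. **Repeat** for $k=0,1,\dots$:
   - (a) Minimize $EH_\nu(Y-\alpha-x^T\beta-\langle Z,b\rangle)$ over $\alpha$, $\beta$ and $b\in V_k$. Call the slope $\gamma_k$ and the residual $r_k$.
   - (b) Take a score $\psi_k\in\partial H_\nu(r_k)$ that satisfies the first-order conditions
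   $$E\psi_k=0,\qquad E[\psi_kx]=0,\qquad g_k:=E[\psi_kZ]\perp V_k.\tag{3}$$
   - (c) Set $\phi_{k+1}=g_k/\|g_k\|$ and $V_{k+1}=V_k+\operatorname{span}\{\phi_{k+1}\}$. If $g_k=0$, keep the current space and fit from then on.
3. **Model:** fit ordinary quantile regression with slope in $V_K$.

The $\phi_k$ are orthonormal. For a sample and $\nu=0$, the scores are the centred regression rank scores (Koenker, 2005). With squared loss in place of $H_\nu$, the algorithm is PLS.

## 3 Approximation Properties

We measure a space $V$ against a slope $\gamma$ by the excess of the *unsmoothed* loss,
$$\mathcal E(V,\gamma)=\min_{b\in V}L_0(b)-L_0(\gamma).$$
Throughout this section $K\ge1$, and the $j$-th eigenvalue of $\Sigma$ is at most $\lambda_j$.

**Upper Bounds** The first bound needs no model for the response.

**Theorem 3.1.** *Let $\|\gamma\|\le R$.*

1. *For every $\nu\ge0$,*
$$\mathcal E(V_K,\gamma)\le\sigma^2\nu+\min\Big\{\sigma R\zeta_K,\ \frac{9R^2\omega_K^2}{\nu}\Big\}.$$
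*In particular, $\nu=0$ gives $\sigma R\zeta_K$, and $\nu=3R\omega_K/\sigma$ gives $6\sigma R\omega_K$.*
2. *If $\nu=0$, model (1) holds with $\gamma_\tau=\gamma$, and $Y$ has a conditional density bounded by $\bar f$, then $\mathcal E(V_K,\gamma)\le9\bar fR^2\omega_K^2$.*

The proof replaces Krylov polynomials by a dimension count. The directions $g_k$ are orthogonal, and they cannot be short while the excess loss is large. Smoothing, however, forces fits with similar losses to have similar scores. Slow progress would thus place all the scores near a low-dimensional space, which is incompatible with many long orthogonal directions.

**Lower Bounds** Let $\mathcal P$ be the set of distributions that satisfy the eigenvalue bounds and model (1) with $\|\gamma_\tau\|\le R$. Let $\mathcal W_K(\nu)$ be the supremum of $\mathcal E(V_K,\gamma_\tau)$ over $\mathcal P$ for Algorithm 1.

More generally, a *covariance scheme* starts from $V_0=\{0\}$ and enlarges $V_k$ by any number of functions $\operatorname{Cov}(h,Z)$. Each $h$ may be an arbitrary function of $Y$ and the projections $\langle Z,b\rangle$, $b\in V_k$. This class includes PLS, and Algorithm 1 with any loss, any smoothing schedule, or several quantile levels at once.

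**Theorem 3.2.**

1. *(No smoothing) $\mathcal W_K(0)\ge\sqrt{(K+1)/(K+2)}\;\sigma R\zeta_K$.*
2. *(Too little smoothing) If $0\le\nu\le R\zeta_K/4$, then*
$$\mathcal W_K(\nu)\ge\frac{\sigma^2}{24}\cdot\frac{R^2\zeta_K^2}{R\zeta_K+2(K+1)\nu}.$$
3. *(Too much smoothing) $\mathcal W_K(\nu)\ge\frac{\sigma^2}{4}\min\{\sigma^4\nu/2,\ R\sqrt{\lambda_1}\}$.*
4. *(All schemes) There is a distribution in $\mathcal P$ on which every covariance scheme has $\mathcal E(V_K,\gamma_\tau)\ge\sigma R\omega_K/\pi$.*

The scores are unique in the examples for parts 1–3, so the bounds do not rely on unfavourable tie-breaking. The example for part 2 has continuous heteroscedastic errors. In it, the unsmoothed iteration is driven by the covariance weighted by the conditional error density, and the weights are very uneven. Smoothing helps because it caps them at $1/\nu$.

**Proposition 3.3.** *For the span $V$ of the first $K$ fPCs, $\sup_{\mathcal P}\mathcal E(V,\gamma_\tau)=\sigma R\sqrt{\lambda_{K+1}}$.*

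**Choice of the Smoothing Parameter** If $\lambda_j=j^{-a}$, then $\zeta_K\asymp K^{-(a+1)/2}$ and $\omega_K^2\asymp\zeta_K^2/K$. Theorems 3.1 and 3.2 then match at every level of smoothing.

**Corollary 3.4.** *Let $\lambda_j=j^{-a}$ with $a\ge0$, and $R=1$. Uniformly in $K\ge1$ and $0\le\nu\le1$,*
$$\mathcal W_K(\nu)\asymp\nu+\min\big\{K^{-(a+1)/2},\ K^{-(a+2)}/\nu\big\},$$
*with constants depending only on $a$ and $\tau$. In this range the optimal order is attained if and only if $\nu\asymp K^{-(a+2)/2}$.*

The best $\nu$ need not be known. One can run Algorithm 1 over a sufficiently wide dyadic grid and keep the basis with the smallest check loss, at the cost of a constant factor.

## 4 Asymptotic Properties

We now run Algorithm 1 on the empirical distribution of $n$ independent copies of $(Y,Z)$, with an intercept and no other scalar covariates. We assume the following.

- **A1.** $Y=\alpha_\tau+\langle Z,\gamma_\tau\rangle+\varepsilon$, with $\|\gamma_\tau\|\le R$ and $P(\varepsilon\le0\mid Z)=\tau$. The conditional density of $\varepsilon$ is at most $\bar f$, and at least $\underline f>0$ on $[-c_0,c_0]$ for some $c_0>0$.
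- **A2.** $EZ=0$ and $Ee^{\langle Z,b\rangle}\le e^{\kappa^2\langle\Sigma b,b\rangle/2}$ for all $b$, where $\kappa\ge1$.
- **A3.** The $j$-th eigenvalue of $\Sigma$ is at most $\lambda_j=C_0j^{-a}$, where $a>1$.

The errors may be heteroscedastic and need no moments. No eigenvalue gaps are required. Let $\hat Q_K$ be the predictor from Step 3, and put $\delta=n^{-a/(a+1)}$.

**Theorem 4.1.** *Assume A1–A3 and let $\nu\in\{0,\sqrt\delta\}$. With probability at least $1-C/n$, there is an index $K^*$ such that*
$$E_Z\big[\hat Q_{K^*}(Z)-Q_\tau(Y\mid Z)\big]^2\le C\delta,$$
*and*
$$K^*\le C\big(\delta^{-1}\log^{3/2}n\big)^{1/(a+2)}\ \text{ if }\nu=\sqrt\delta,\qquad K^*\le C\delta^{-1/(a+1)}\ \text{ if }\nu=0.$$
*The error bound also holds for the $\hat K\le n$ that minimizes the check loss on an independent sample of size $n$. Here $C$ depends only on the constants in A1–A3.*

When the eigenvalues are of order $j^{-a}$, $\delta$ is the minimax prediction rate over an $L_2$ ball, already for Gaussian errors (see Cardot and Johannes, 2010). It is attained here without a penalty.

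In comparison, a basis chosen without the responses needs at least of order $\delta^{-1/a}$ functions. Indeed, the squared distances of $2K$ orthonormal vectors from a $K$-dimensional space sum to at least $K$. Averaged over slopes equal to $R$ times one of the first $2K$ eigenfunctions, the squared prediction error is therefore at least of order $R^2K^{-a}$. For $a=2$, fPC needs about $n^{1/3}$ components, while smoothed PQR needs at most about $n^{1/6}\log^{3/8}n$.

## 5 Discussions

The smoothing parameter governs the quality of the PQR basis. Under polynomial eigenvalue decay, sending it to zero at fixed $K$ loses a factor of order $\sqrt K$ in the worst case. Keeping it at the order of the target loss makes PQR optimal among covariance schemes.

The results have three limits. First, Algorithm 1 refits the residual and uses the score form of quantile covariance. We make no claim about the coordinatewise slopes of the SIMPQR algorithm of Yu et al. (2016), or the block updates of Yu et al. (2017). Second, the separation is a worst-case statement, with examples that depend on $K$. By Theorem 3.1(2), a fixed bound on the error density supplies its own smoothing at the population level. Third, the counts in Theorem 4.1 are upper bounds. We have not shown that the unsmoothed sample procedure needs the larger count under A1.

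## 6 Appendix

### 6.1 Proof of Theorem 3.1

**Lemma 6.1.** *Let $A$ be a bounded operator between Hilbert spaces such that every $j$-dimensional subspace of its domain contains a unit vector $f$ with $\|Af\|^2\le\mu_j$. Suppose $Af_1,\dots,Af_M$ are nonzero and orthogonal. Then for every subspace $U$ of dimension at most $m<M$,*
$$\sum_{i=1}^M\frac{\operatorname{dist}(f_i,U)^2}{\|Af_i\|^2}\ge\sum_{j=1}^{M-m}\frac1{\mu_j}.$$

*Proof.* For $c\in\mathbb R^M$ put $Bc=\sum_ic_if_i/\|Af_i\|$. Then $AB$ is an isometry, so $B$ is injective. Let $s_1\le\dots\le s_M$ be its singular values. On some $j$-dimensional subspace, $\|Bc\|\le s_j\|c\|=s_j\|ABc\|$. Applying the hypothesis to its image under $B$ gives $s_j^2\ge1/\mu_j$.

The left side of the claim is the squared Hilbert–Schmidt distance from $B$ to an operator of rank at most $m$. By the Eckart–Young theorem it is at least $s_1^2+\dots+s_{M-m}^2$. ∎

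We apply the lemma to $Af=\operatorname{Cov}(f,Z)$ on $L_2(P)$. Since $AA^*=\Sigma$, the hypothesis holds with $\mu_j=\lambda_j$.

*Preliminaries.* If $\psi\in[\tau-1,\tau]$ and $E\psi=0$, then $E\psi^2\le\sigma^2$, because $(\tau-\psi)(\psi-\tau+1)\ge0$. Insert in (2) the score of the unsmoothed regression of $Y-\langle Z,b\rangle$ on $(1,x)$. Together with $H_\nu\le H_0$, this gives $L_0-\sigma^2\nu/2\le L_\nu\le L_0$. Hence
$$\mathcal E(V_K,\gamma)\le\sigma^2\nu/2+\Delta_K,\qquad\text{where }\Delta_k=L_\nu(\gamma_k)-L_\nu(\gamma).$$
The $\Delta_k$ are nonincreasing, and we may assume $\Delta_K>0$.

By convexity and (3), for all $\alpha,\beta,b$,
$$EH_\nu\big(Y-\alpha-x^T\beta-\langle Z,b\rangle\big)\ge EH_\nu(r_k)-\langle g_k,b\rangle.\tag{4}$$
Thus $\langle g_k,\gamma\rangle\ge\Delta_k>0$ for $k\le K$, and Bessel's inequality gives
$$\sum_{k=0}^K\Delta_k^2/\|g_k\|^2\le R^2.\tag{5}$$
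This use of orthogonality is standard for subspace methods.

*Part 1.* Lemma 6.1 for $\psi_0,\dots,\psi_K$, with $m=0$, gives
$$\zeta_K^{-2}\le\sigma^2\sum_k\|g_k\|^{-2}\le\sigma^2R^2/\Delta_K^2.$$
So $\Delta_K\le\sigma R\zeta_K$.

Now let $\nu>0$. A convex function $\ell$ with $\Lambda$-Lipschitz derivative satisfies
$$\ell(t)\ge\ell(t')+\ell'(t')(t-t')+\frac{(\ell'(t)-\ell'(t'))^2}{2\Lambda}\tag{6}$$
(Nesterov, 2004, Theorem 2.1.5). For $k\le k'$, (3) gives $E[\psi_{k'}(r_k-r_{k'})]=0$. Taking $\ell=H_\nu$ in (6) therefore yields
$$E(\psi_k-\psi_{k'})^2\le2(\Delta_k-\Delta_{k'})/\nu.\tag{7}$$

Fix $1\le m\le K$ and put $t_k=\Delta_K/\Delta_k\in(0,1]$. Split the indices into at most $m$ groups according to $\lceil mt_k\rceil$, and let $k'$ be the last index in the group of $k$. Then
$$\Delta_k-\Delta_{k'}=\frac{\Delta_k\Delta_{k'}(t_{k'}-t_k)}{\Delta_K}\le\frac{\Delta_k^2}{m\Delta_K}.$$
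Apply Lemma 6.1 with $U$ spanned by the scores $\psi_{k'}$. By (5) and (7),
$$\sum_{j=1}^{K+1-m}\frac1{\lambda_j}\le\frac{2R^2}{\nu m\Delta_K}.\tag{8}$$

Let $j_0$ attain the minimum defining $\omega_K$, and put $l=K+2-j_0$. If $l\ge2$, take $m=\lfloor l/2\rfloor$. The sum in (8) has $l-m$ terms with $j\ge j_0$, each at least $(l\omega_K)^{-2}$. Since $m(l-m)\ge2l^2/9$, we obtain $\Delta_K\le9R^2\omega_K^2/\nu$.

If $l=1$, then $\zeta_K\le\sqrt{\lambda_{K+1}}=\omega_K$. So $\Delta_K\le\sigma R\omega_K\le\sigma^2\nu/2+R^2\omega_K^2/(2\nu)$. Part 1 follows in both cases.

*Part 2.* Put $f_k=E[\psi_k\mid x,Z]$, so that $Af_k=g_k$. Apply (6) to $\ell(t)=E[\rho_\tau(Y-t)\mid x,Z]$ with $\Lambda=\bar f$. This gives (7) for the $f_k$, with $\bar f$ in place of $1/\nu$, and the case $l\ge2$ follows as before.

Taking $t'$ to be the true conditional quantile gives $Ef_k^2\le2\bar f\Delta_k$. Lemma 6.1 with $m=0$ and (5) then yield $1/\lambda_{K+1}\le2\bar fR^2/\Delta_K$, which covers $l=1$. ∎

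### 6.2 Proof of Theorem 3.2

The examples have no scalar covariates. Put $M=K+1$, let $e_1,\dots,e_M$ be orthonormal, and write $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. Let $\xi$ equal $\tau$ with probability $1-\tau$, and $\tau-1$ otherwise. Then $E\xi=0$ and $E\xi^2=\sigma^2$.

We use two observations. First, multiplying $Y$, $R$ and $\nu$ by a positive constant leaves the basis unchanged and multiplies $\mathcal E$ by that constant.

Second, a fit with a score satisfying (3) is optimal, by (4). If $\nu>0$, or its residual $r$ is almost surely nonzero, this is the only possible score. Indeed, the score $\psi$ of any optimal fit satisfies $E[\psi r-\nu\psi^2/2]=EH_\nu(r)$ by (3). So $\psi$ attains the maximum in (2) at $r$, and that maximizer is unique.

**Part 1.** With probability $p=1/(M+1)$, let $\xi_1,\dots,\xi_M$ all equal one copy of $\xi$. Otherwise let them be independent copies. Let $\Omega_0$ be the event that they are all equal, and $\bar\xi$ their average. Put
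$$U=\xi_11_{\Omega_0},\qquad t=p\sigma^2/EU^2\in(0,1],\qquad T_j=\xi_j-\bar\xi+tU,\qquad w=(1-p)\sigma^2.$$
Since $(1-p)/M=p$, we have $E[(\xi_i-\bar\xi)\xi_j]=w\delta_{ij}-p\sigma^2$. Also $E[U\xi_j]=EU^2$ and $(\xi_i-\bar\xi)U=0$. Hence
$$E[T_i\xi_j]=w\delta_{ij},\qquad E[T_iT_j]=w\delta_{ij}-p\sigma^2(1-t).$$
The second matrix is at most $wI$, so $Z=\sum_j(\lambda_j/w)^{1/2}T_je_j$ satisfies the eigenvalue bounds.

For $\epsilon>0$, let $y_j=1+\epsilon(2M)^{-j}$ and $Y=\sum_jy_jT_j$. Then $Y=\langle Z,\gamma_\tau\rangle$ with $\|\gamma_\tau\|\le(1+\epsilon)\sqrt w/\zeta_K$.

Suppose $V_{j-1}=E_{j-1}$, where $j\le M$. One available residual is $r=\sum_lb_lT_l$, with $b_l=1$ for $l<j$ and $b_l=y_l$ for $l\ge j$. The average $\bar b$ is at least $1+\epsilon(2M)^{-j}/M$, so it exceeds $b_l$ for every $l\ne j$. Moreover,
$$r=\sum_{l\ne j}(\bar b-b_l)(\xi_j-\xi_l)+tM\bar b\,U.$$
Each term is zero or has the sign of $\xi_j$, and at least one is nonzero. The score of $r$ is therefore $\xi_j$. It satisfies (3), with $g_{j-1}=\sqrt{w\lambda_j}\,e_j$.

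By induction $V_K=E_K$, and the minimal loss there is $E[\xi_MY]=wy_M\ge w$. Since $L_0(\gamma_\tau)=0$,
$$\mathcal E(V_K,\gamma_\tau)/\|\gamma_\tau\|\ge\sqrt w\,\zeta_K/(1+\epsilon).$$
Rescale, let $\epsilon\to0$, and note that $w=\sigma^2(K+1)/(K+2)$.

**Part 2.** By scaling, assume $R\zeta_K=M$, so that $\nu\le M/4$.

*Design.* Let $I=0$ with probability $1/(2M-1)$, and $I=i$ with probability $2/(2M-1)$ for $1\le i<M$. Let $S$ be an independent random sign. Put
$$\theta=\pi I/M,\qquad\mu=2-2\cos\theta,\qquad T_j=\cos\big((j-\tfrac12)\theta\big),\qquad Z=S\sum_{j=1}^M\sqrt{\lambda_j}\,T_je_j.$$
Orthogonality of the discrete cosine transform gives $E[T_iT_j]=\delta_{ij}M/(2M-1)$. Thus the eigenvalue bounds hold.

For $0\le k\le K$, define
$$b_{kj}=M-\max(j,k+1)+\frac{j(j-1)}{2M}\in[0,M],\qquad d_k=\sum_{j=1}^Mb_{kj}T_j.$$
We have $\mu T_j=2T_j-T_{j-1}-T_{j+1}$, with $T_0=T_1$ and $T_{M+1}=T_M$. Also $b_{kj}-b_{k,j+1}=1\{j\ge k+1\}-j/M$. Summing by parts twice gives $\mu d_k=T_{k+1}-M^{-1}\sum_jT_j$, and the last sum vanishes for $I\ge1$. Hence
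$$d_k=T_{k+1}/\mu\quad\text{if }I\ge1,\qquad\frac{M^2-1}6=d_K\le d_k\le M^2\quad\text{if }I=0.\tag{9}$$

*Response.* Put $G=\sigma^2/(1+2\nu)$ and $Y=Sd_0+\varepsilon$, with $(I,\varepsilon)$ independent of $S$. Given $I\ge1$, let $\varepsilon$ be uniform on $[-\tau/(G\mu),(1-\tau)/(G\mu)]$. Given $I=0$, let it be uniform on $[-3M^2,-2M^2]$, $[-\frac14,\frac14]$ or $[2M^2,3M^2]$, with probabilities $\tau-G$, $2G$ and $1-\tau-G$.

The conditional $\tau$-quantile of $\varepsilon$ is zero. So model (1) holds with $\gamma_\tau=\sum_jb_{0j}\lambda_j^{-1/2}e_j$, and $\|\gamma_\tau\|\le M/\zeta_K=R$. The function $h(t)=E[H_0'(\varepsilon+t)\mid I]$ satisfies
$$h(t)=\begin{cases}G\mu t,&I\ge1,\ |t|\le(1+2\nu)/\mu,\\ G\operatorname{sign}(t)\min(4|t|,1),&I=0,\ |t|\le2M^2.\end{cases}\tag{10}$$

*Path.* Suppose $V_k=E_k$. Since $b_{kj}=b_{0j}$ for $j>k$, one available residual is
$$r=\varepsilon+Sd_k+\nu(\tau-\tfrac12).$$
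Note that $H_\nu'(u+\nu(\tau-\frac12))$ is the average of $H_0'$ over $[u-\nu/2,u+\nu/2]$. The conditional mean of the score is therefore the average of $h$ over $[Sd_k-\nu/2,Sd_k+\nu/2]$.

For $I\ge1$ this interval lies in the linear range of (10), by (9) and $\mu\le4$. For $I=0$ we have $h=GS$ on it, because $\frac14+\nu/2\le(M^2-1)/6$. In both cases,
$$E[H_\nu'(r)\mid I,S]=GST_{k+1}.$$
Thus (3) holds and $g_k$ is a positive multiple of $e_{k+1}$. By induction, $V_K=E_K$.

*Loss.* The same calculation without averaging shows that $\varepsilon+Sd_K$ is an optimal residual on $E_K$ for the check loss. Its conditional excess loss is $\int_0^{Sd_K}h(t)\,dt\ge0$. Keeping only the event $I=0$, and using $M\ge2$,
$$\mathcal E(V_K,\gamma_\tau)\ge\frac G{2M-1}\Big(\frac{M^2-1}6-\frac18\Big)\ge\frac{GM}{24}.$$
Undoing the scaling gives the claim.

**Part 3.** We may assume $\nu>0$. Let $q=\min\{\sigma^4\nu/2,R\sqrt{\lambda_1}\}$ and $Z=S\sqrt{\lambda_1}e_1$. If $S=-1$, let $Y=0$. If $S=1$, let $Y=q-2q/\tau$ with probability $\tau/2$, and $Y=q$ otherwise. The conditional quantile is $q(1+S)/2$, so the distribution is in $\mathcal P$.

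We have $E[Y\mid S]=0$ and $|Y|\le\sigma^2\nu$. Hence $\psi_0=Y/\nu$, $g_0=0$ and $V_K=\{0\}$. A best constant $\alpha$ lies in $[0,q]$, and its excess loss is
$$\tfrac12(1-\tau)\alpha+\tfrac14\tau(q-\alpha)\ge\sigma^2q/4.$$

**Part 4.** We adapt the tridiagonal example of Nesterov (2004, Section 2.1.2). Let $I$ be uniform on $\{1,\dots,M\}$ and independent of $\xi$. With $e_0=0$, put
$$Z=c\,\xi\,(e_I-e_{I-1}),\qquad c=\frac{\omega_KM^{3/2}}{\pi\sigma},\qquad\gamma_\tau=\frac R{\sqrt M}\sum_{j=1}^Me_j,\qquad Y=\langle Z,\gamma_\tau\rangle.$$
Then $\Sigma$ is $c^2\sigma^2/M$ times the tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. That matrix has eigenvalues
$$4\sin^2\frac{(2l-1)\pi}{4M+2}\le\frac{\pi^2l^2}{M^2},\qquad1\le l\le M.$$
So the $j$-th largest eigenvalue of $\Sigma$ is at most $\omega_K^2(K+2-j)^2\le\lambda_j$.

Suppose $V_k\subset E_k$. On $\{I\ge k+2\}$, the response and all projections onto $V_k$ vanish, so any admissible $h$ is constant there. Since $E\xi=0$, this event contributes nothing to $\operatorname{Cov}(h,Z)=E[hZ]$. Hence $V_{k+1}\subset E_{k+1}$.

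Finally, $E[\xi Z]$ is a multiple of $e_M$. For any $\alpha$ and any $b\in E_K$,
$$E\rho_\tau(Y-\alpha-\langle Z,b\rangle)\ge E[\xi(Y-\alpha-\langle Z,b\rangle)]=E[\xi Y]=\frac{c\sigma^2R}{M^{3/2}}=\frac{\sigma R\omega_K}\pi.$$
Since $L_0(\gamma_\tau)=0$, this proves the claim. ∎

### 6.3 Proof of Proposition 3.3

Let $\psi$ be a score of the check-loss fit on $V$, and $\Pi$ the projection onto $V$. As in (4),
$$\mathcal E(V,\gamma)\le\operatorname{Cov}\big(\psi,\langle Z,\gamma-\Pi\gamma\rangle\big)\le\sigma R\sqrt{\lambda_{K+1}}.$$
Conversely, take independent copies $\xi_j$ of $\xi$ and strictly decreasing positive $\lambda_j'\le\lambda_j$. Put $Z=\sigma^{-1}\sum_{j\le M}\sqrt{\lambda_j'}\,\xi_je_j$ and $Y=R\langle Z,e_M\rangle$. Every fit on $V=E_K$ has loss at least $E[\xi_MY]=\sigma R\sqrt{\lambda_M'}$. Let $\lambda_j'\to\lambda_j$. ∎

### 6.4 Proof of Theorem 4.1

We may take $n$ large. Constants $c$ and $C$ may change from line to line. For a deviation $\eta=(\alpha,u)$ from $(\alpha_\tau,\gamma_\tau)$, write $\eta(Z)=\alpha+\langle Z,u\rangle$. In this subsection $A=(\Sigma+\delta)^{1/2}$, and
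$$\|\eta\|_P^2=E\eta(Z)^2,\qquad|\eta|^2=\alpha^2+\|Au\|^2=\|\eta\|_P^2+\delta\|u\|^2,$$
$$F_\nu(\eta)=\frac1n\sum_{i=1}^n\big[H_\nu(\varepsilon_i-\eta(Z_i))-H_\nu(\varepsilon_i)\big].$$

**Lemma 6.2.** *With probability at least $1-C/n$, the following hold, with $C_1\ge1$.*

1. *For $\nu\in\{0,\sqrt\delta\}$ and $|\eta|\le n$,*
$$c\min(\|\eta\|_P,\|\eta\|_P^2)-C\sqrt\delta\,(|\eta|+\sqrt\delta)\le F_\nu(\eta)\le C_1(|\eta|^2+\delta).$$
2. *For all $\eta$ and $J\subset\{1,\dots,n\}$, $\sum_{i\in J}\eta(Z_i)^2\le C(n\delta+|J|\log n)|\eta|^2$.*
3. *For all $h\ge\sqrt\delta$, $\#\{i:|\varepsilon_i|\le h\}\le Cnh$.*

*Proof.* Put $\tilde Z_i=A^{-1}Z_i$ and $N=\sum_j\lambda_j/(\lambda_j+\delta)\le C\delta^{-1/a}=Cn\delta$. Let $w\in\mathbb R^n$ be a unit vector. Writing the exponential of a squared norm as a Gaussian integral, as in Hsu et al. (2012), and using A2, we get
$$E\exp\Big(\frac{\|\sum_iw_i\tilde Z_i\|^2}{4\kappa^2}\Big)\le\prod_j\Big(1-\frac{\lambda_j}{2(\lambda_j+\delta)}\Big)^{-1/2}\le e^{N/2}.\tag{11}$$

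For part 2, take a $\frac12$-net of the unit sphere of $\mathbb R^J$ for each $J$ of size $s$. These nets have at most $(5n)^s$ points in total. By (11), Markov's inequality and a union bound, with probability at least $1-1/n$, every map $w\mapsto\sum_{i\in J}w_i\tilde Z_i$ has squared norm at most $C(N+|J|\log n)$. Passing to the adjoint and adding the intercept gives part 2.

Part 3 follows from the density bound and the Dvoretzky–Kiefer–Wolfowitz inequality, with failure probability at most $2e^{-2n\delta}$.

For part 1, we have $EF_0(\eta)=E\int_0^{\eta(Z)}[P(\varepsilon\le s\mid Z)-\tau]\,ds$. By A1 the integral lies between $\frac12\underline f\min\{\eta(Z)^2,c_0|\eta(Z)|\}$ and $\frac12\bar f\eta(Z)^2$. By A2 and the Paley–Zygmund inequality, $P(|\eta(Z)|\ge\|\eta\|_P/2)\ge c$. Hence
$$c\min(\|\eta\|_P,\|\eta\|_P^2)\le EF_0(\eta)\le\bar f\|\eta\|_P^2/2.\tag{12}$$
Since $|H_\nu'(t)-H_0'(t)|\le1\{|t|\le\nu\}$, we also have $|EF_\nu(\eta)-EF_0(\eta)|\le2\bar f\nu\|\eta\|_P$.

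Let $D_t=\sup_{|\eta|\le t}|F_\nu(\eta)-EF_\nu(\eta)|$, and let $s_i$ be independent random signs. As $H_\nu$ is 1-Lipschitz, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$E\Phi(D_t)\le E\Phi\Big(\frac{4t}n\Big\|\sum_is_i(1,\tilde Z_i)\Big\|\Big)$$
for every convex increasing $\Phi\ge0$. Take $\Phi(y)=\exp\{ny^2/(64\kappa^2t^2)\}$. By (11) the right side is at most $\sqrt2e^{N/2}$, so $P(D_t>Ct\sqrt\delta)\le e^{-n\delta}$. A union bound over dyadic $t\in[\sqrt\delta,2n]$ completes the proof. ∎

Work on the event of Lemma 6.2. Let $\eta_k$ be the deviation of the fit in Step 2(a), and now write $\Delta_k=F_\nu(\eta_k)$. Then $\Delta_k\le F_\nu((0,-\gamma_\tau))\le C$. Put
$$D=C_1(4R^2+1),\qquad K^*=\min\{k:\Delta_k\le D\delta\}.$$
The basis lies in the span of the $Z_i$, so $g_k=0$ for some $k\le n$. At that step $\Delta_k\le0$ by (4). Thus $K^*\le n$.

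**Step 1: the basis contains no direction of very small variance.** Let $k<K^*$ and $|\eta|\le2R\sqrt\delta$. By (4) and Lemma 6.2(1),
$$\Delta_k-\langle g_k,\gamma_\tau\pm u\rangle\le F_\nu(\pm\eta)\le D\delta<\Delta_k.$$
Therefore
$$|\langle\phi_{k+1},u\rangle|\le\langle\phi_{k+1},\gamma_\tau\rangle.\tag{13}$$
Let $\Pi$ project onto $V_{K^*}$. Summing squares in (13) gives $\|\Pi u\|\le R$. By homogeneity, $\sqrt\delta\|\Pi u\|\le|\eta|/2$ for every $\eta$.

**Step 2: the error bound.** The convex set $\mathcal C=\{\eta:\|u-\Pi u\|\le R\}$ contains zero and the deviation of every fit with slope in $V_{K^*}$. On $\mathcal C$, Step 1 gives
$$|\eta|\le\|\eta\|_P+|\eta|/2+R\sqrt\delta.$$
So $\|\eta\|_P\ge|\eta|/4$ whenever $|\eta|\ge4R\sqrt\delta$. By Lemma 6.2(1), both $F=F_\nu$ and $F=F_0$ satisfy
$$F(\eta)\ge c\min(|\eta|,|\eta|^2)\qquad\text{for }\eta\in\mathcal C,\ |\eta|\ge C\sqrt\delta.\tag{14}$$
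The range $|\eta|>n$ follows from convexity and $F(0)=0$.

Since $\Delta_k\le C$, (14) gives
$$|\eta_k|^2\le C\max(\Delta_k,\delta)\qquad\text{for }k\le K^*.\tag{15}$$
The final check-loss fit on $V_{K^*}$ has $F_0$-value at most $F_0(\eta_{K^*})\le C\delta$. By (14), its squared prediction error is at most $C\delta$.

**Step 3: the number of components.** We may assume $K^*\ge4$. Put $f_k=A^{-1}g_k$. Lemma 6.1 applies to $A$ with $\mu_j=\lambda_j+\delta$.

Maximizing (13) over $u$ gives $2R\sqrt\delta\,\|f_k\|/\|g_k\|\le\langle\phi_{k+1},\gamma_\tau\rangle$. Lemma 6.1 with $m=0$ then yields
$$4\delta\sum_{j\le K^*}(\lambda_j+\delta)^{-1}\le1.$$
Hence $K^*\le C\delta^{-1/(a+1)}$, which is the claim for $\nu=0$.

Now let $\nu=\sqrt\delta$ and $k\le k'<K^*$. Put $h=C_2\sqrt{\Delta_k\log n}$. Suppose $s$ observations have $|\eta_k(Z_i)|>h$. By (15) and Lemma 6.2(2),
$$sh^2\le C(n\delta+s\log n)\Delta_k.$$
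For $C_2$ large this forces $s\le n\delta$, and the same holds for $\eta_{k'}$.

At every remaining observation with $|\varepsilon_i|>h+\nu$, the two scores agree. By Lemma 6.2(3), $\psi_k-\psi_{k'}$ is therefore supported on at most $Cnh$ observations. Cauchy–Schwarz on this support, Lemma 6.2(2) and (7) give
$$\|f_k-f_{k'}\|^2\le C(\delta+h\log n)\frac{\Delta_k-\Delta_{k'}}\nu\le C\ell_n\frac{\Delta_k-\Delta_{k'}}{t_k},$$
where $\ell_n=\log^{3/2}n$ and $t_k=\sqrt{\delta/\Delta_k}\in(0,1)$.

Take $m=\lfloor K^*/2\rfloor$, group the indices by $\lceil mt_k\rceil$, and let $k'$ be the last index in the group of $k$. Then
$$\Delta_k-\Delta_{k'}=\Delta_k\big(1-t_k^2/t_{k'}^2\big)\le\frac{2\Delta_k}{mt_k},\qquad\text{so}\qquad\|f_k-f_{k'}\|^2\le\frac{C\ell_n\Delta_k^2}{m\delta}.$$
As in (5), $\sum_{k<K^*}\Delta_k^2/\|g_k\|^2\le R^2$. Lemma 6.1 now gives
$$\frac{cK^*}{(K^*)^{-a}+\delta}\le\sum_{j\le K^*-m}\frac1{\lambda_j+\delta}\le\frac{C\ell_n}{m\delta}.$$
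Thus $K^*\le C\max\{(\ell_n/\delta)^{1/(a+2)},\ell_n^{1/2}\}$, and the first term dominates.

**Step 4: validation.** Condition on the training sample, and let $p_k$ be the $L_2(P)$ error of $\hat Q_k$. By A2, the difference between its check loss and that of the true quantile has sub-Gaussian norm at most $Cp_k$. With probability at least $1-C/n$, the validation averages of these differences are within
$$Cp_k\sqrt{(\log n)/n}\le Cp_k\sqrt\delta$$
of their means, for all $k\le n$. Comparing $\hat K$ with $K^*$ and using (12), we obtain
$$c\min(p_{\hat K},p_{\hat K}^2)\le C\delta+Cp_{\hat K}\sqrt\delta.$$
Hence $p_{\hat K}^2\le C\delta$. ∎
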